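# One side constraint can force $2^m-1$ facets in approximations of constrained group relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey proved that a maximal $S$-free polyhedron in $\mathbb R^m$ of order $t$ has at most $2^m-t$ facets. Without side constraints, $2^{m-1}+1$ facets are known to be enough to recover every cut up to a constant factor. We show that for $m\ge 3$ there is no such general saving at any positive order. For each $1\le t\le 2^m-2$ we construct a set $S$ and a maximal $S$-free polyhedron of order $t$ with $2^m-t$ facets. Its cut is not implied, up to any factor, by all cuts of the same kind with fewer facets taken together. This holds both for intersection cuts and for the stronger cuts that allow negative coefficients. For $S=\mathbb Z^m_+$ and the worst right-hand side, the number of facets needed for a finite factor is exactly $2^m-1$.

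## 1 Introduction

The group relaxation of Gomory and Johnson [10] discards all constraints on the basic integer variables of a simplex tableau. Johnson [12], Dey and Wolsey [7], Basu et al. [5], and Fukasawa and Günlük [9] studied the stronger cuts that arise when such constraints are kept. We ask how complicated these cuts have to be, using the following model.

**Definition 1.1 (Relaxation and Cuts)** *Let $S$ be the set of integer points of a rational polyhedron in $\mathbb R^m$, with $\mathrm{conv}(S)$ full-dimensional, and let $f\in(\mathbb Q^m\setminus\mathbb Z^m)\cap\mathrm{conv}(S)$. For a finite set $W\subset\mathbb Q^m$, write $Wy=\sum_{w\in W}w\,y(w)$ and $\langle\varphi,y\rangle=\sum_{w\in W}\varphi(w)y(w)$, and set*
$$R(f,S,W)=\{y\in\mathbb R^W_+ \mid f+Wy\in S\}.$$
*A polyhedron $K$ is $S$-free if $\mathrm{int}(K)\cap S=\emptyset$, and admissible if in addition $f\in\mathrm{int}(K)$. If the facets of an admissible $K$ are given by $(g^j)^T(x-f)\le1$, set*
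$$\pi^K(r)=\max_j\,(g^j)^Tr,\qquad \gamma^K(r)=\max\{\pi^K(r),0\}.$$
*We call $\langle\pi^K,y\rangle\ge1$ the disjunctive cut of $K$, and $\langle\gamma^K,y\rangle\ge 1$ its intersection cut.*

The assumptions on $f$ and $S$ are in force throughout. Both cuts are valid for $R(f,S,W)$. The intersection cut is due to Balas [3]. The disjunctive cut can have negative coefficients, and it is minimal when $K$ is a maximal $S$-free set [5, 7].

A maximal $S$-free polyhedron has at most $2^m$ facets; see Morán and Dey [13] and Averkov [1] for more general sets $S$. Dey and Wolsey [7, Proposition 3.1] give the finer bound $2^m-t$. Here $t$ is the *order* of the polyhedron, which counts side constraints that are critical for it to be $S$-free.

Basu et al. [4] compared families of cuts by asking how much one closure must be scaled to fit inside another. For $S=\mathbb Z^m$, Averkov, Basu and Paat [2] proved that $2^{m-1}+1$ facets are necessary and sufficient for a factor depending only on $m$. They also proved that $m+1$ facets suffice if the factor may depend on $f$, and they singled out $S=\mathbb Z^m_+$ as a case for further study. We answer the following questions for $m\ge3$.

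1. Can the bound $2^m-t$ be lowered if we give up a constant factor, as it can for $t=0$? In Section 4 we show that it cannot, for any $1\le t\le 2^m-2$, even when the factor depends on $f$ and $S$. This holds whether disjunctive cuts are compared with disjunctive cuts or intersection cuts with intersection cuts. The reason, established in Section 3, is that the bound is attained by cones.

2. How many facets are needed for $S=\mathbb Z^m_+$? In Section 5 we show that for the worst $f$ the answer is exactly $2^m-1$, for both kinds of cut. The same holds for every $S\ne\mathbb Z^m$ whose convex hull has a full-dimensional recession cone.

3. Are the bad right-hand sides exceptional? For $S=\mathbb Z_+\times\mathbb Z^{m-1}$ they are not. For each sufficiently large rational $f_1$, all but finitely many choices of $(f_2,\dots,f_m)$ modulo $\mathbb Z^{m-1}$ require $2^m-1$ facets. For these $f$, the single constraint $x_1\ge0$ raises the requirement from $m+1$ to $2^m-1$.

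4. Can negative coefficients compensate for missing facets? In Section 5.3 we consider the case in which $x_1$ is binary and $f_1$ is fractional. Disjunctive cuts with $2^{m-1}+1$ facets then imply every intersection cut within a factor of $2$. Intersection cuts themselves may need $2^m-2$ facets to achieve any finite factor.

A three-row instance shows the mechanism.

**Example 1.1** Let $S=\mathbb Z^3_+$ and $f=(5,0,4/3)$. Consider the seven points
$$(0,0,1),\ (1,0,1),\ (3,1,1),\ (0,6,0),\ (1,7,0),\ (0,7,0),\ (2,1,1)$$
of $S$. Together with $(-1,6,0)\notin S$, they form two lattice parallelograms of area one in the planes $x_3=0$ and $x_3=1$.

- Projecting the seven points from $f$ to the plane $x_3=0$ gives, in order, the vertices
$$(-15,0),\ (-11,0),\ (-3,4),\ (0,6),\ (1,7),\ (0,7),\ (-7,4)$$
of a convex heptagon. The point $(-1,6)$ lies in its interior.

- Through each vertex draw a rational line that meets the heptagon nowhere else. The seven planes spanned by $f$ and these lines bound a cone, which is $S$-free by Lemma 3.1.

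- Let $M$ consist of the vectors $(p+q)/2-f$, where $p\ne q$ range over the seven points. Tilting the planes slightly gives an admissible $K$ with $\gamma^K=0$ on $M$ (Proposition 4.1).

- Let $u=(0,0,1)-f$ and $N>0$, and minimize $Ny(u)+\sum_{w\in M}y(w)$ over $R(f,S,M\cup\{u\})$. The intersection cut of $K$ is $y(u)\ge1$, which gives the optimal value $N$. All intersection cuts with at most six facets together give a bound of at most $21$, however large $N$ is.

## 2 Closures and Facet Thresholds

We first recall the notion of order from [7].

**Definition 2.1 (Order)** *Fix a system of linear inequalities with integer data whose integer solutions form $S$, and let $K$ be $S$-free. A subsystem is critical if no integer point of $\mathrm{int}(K)$ satisfies it, while deleting any one of its inequalities admits such a point. The order of $K$ is the largest size of a critical subsystem.*

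Since $f\in\mathrm{conv}(S)$, no half-space is admissible. An admissible maximal $S$-free polyhedron therefore has order at most $2^m-2$.

**Definition 2.2 (Closures and Thresholds)** *Let $\Pi_l(W)$ be the set of $y\in\mathbb R^W_+$ that satisfy the disjunctive cuts of all admissible polyhedra with at most $l$ facets. Define $\Gamma_l(W)$ in the same way using intersection cuts. The index $l=\infty$ places no limit on the number of facets.*

*The threshold $\kappa_\pi(f,S)$ is the least $l$ for which some $\alpha\ge1$ satisfies*
$$\alpha\,\Pi_l(W)\subseteq\Pi_\infty(W)\quad\text{for all finite }W\subset\mathbb Q^m.$$
*The threshold $\kappa_\gamma(f,S)$ is defined likewise with $\Gamma$ in place of $\Pi$.*

For intersection cuts this is the comparison used in [2]. We rely on three published results.

**Theorem 2.1 (Basu et al. [5])** *For every admissible $K$ there is an admissible maximal $S$-free polyhedron $L$ with $\pi^L\le\pi^K$. Each facet of $L$ has a point of $S$ in its relative interior.*

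**Theorem 2.2 (Averkov, Basu and Paat [2, Theorem 2])** *There is a constant $\alpha_m\ge 1$, depending only on $m$, such that for $S=\mathbb Z^m$ and all $f$ and $W$ we have $\alpha_m\Gamma_{2^{m-1}+1}(W)\subseteq\Gamma_\infty(W)$.*

**Theorem 2.3 (Doignon [8])** *If finitely many convex subsets of $\mathbb R^n$ have no common integer point, then some subfamily of at most $2^n$ of them has none.*

## 3 Construction of Maximal $S$-free Cones

An affine function $h$ *exposes* a point $p$ in a finite set $Y$ if $h(p)=0$ and $h<0$ on $Y\setminus\{p\}$. Such a function exists exactly when $p$ is a vertex of $\mathrm{conv}(Y)$. It can be given integer coefficients when $Y$ is rational.

**Definition 3.1 (Frame and Apex)** *A frame is a set $X\subset\mathbb Z^m$ of $2^m$ points, all of them vertices of $\mathrm{conv}(X)$, with $\mathrm{conv}(X)\cap\mathbb Z^m=X$.*

*For $k\ge2$, the point $f$ is a $k$-apex of $S$ if there are a frame $X$ with $|X\cap S|=k$ and rational affine functions $h_p$ exposing each $p\in X$, such that*

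1. *$h_p(f)=0$ for $p\in X\cap S$,*
2. *$h_p<0$ on $S$ for $p\in X\setminus S$.*

The next lemma reduces $S$-freeness to a finite check. Its proof is the parity argument of Bell [6] and Scarf [14]. A version for the unit cube appears in [2, Lemma 8].

**Lemma 3.1** *Let $X$ be a frame and let $h_p$ expose $p$ in $X$ for each $p\in X$. Then the integer solutions of the system $h_p(x)\le0$, $p\in X$, are exactly the points of $X$.*

**Proof:** Two points of $X$ cannot have an integer midpoint, so $X$ meets every class of $\mathbb Z^m$ modulo $2$. Suppose that there is an integer solution outside $X$. Choose one, $z$, closest to $\mathrm{conv}(X)$, and note that its distance is positive.

Take $p\in X$ congruent to $z$ modulo $2$. Then $z'=(z+p)/2$ is an integer solution different from $p$. It also differs from every other $q\in X$, because $h_q(z')\le h_q(p)/2<0$. But $z'$ is closer to $\mathrm{conv}(X)$ than $z$, a contradiction. $\square$

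Thus a $k$-apex is the apex of an $S$-free cone $\{x\mid h_p(x)\le0\ \forall p\in X\cap S\}$ with a point of $S$ in the relative interior of each of its $k$ facets. To make $k$ large, we need a frame in which all vertices but one remain vertices under a central projection.

**Lemma 3.2** *Let $m\ge3$. There are a frame $X\subset\mathbb Z^{m-1}\times\{0,1\}$ with $2^{m-1}$ points in each layer, a point $p^0\in X$ with $p^0_m=1$, and an open ball $\Omega\subset(-1,1)^{m-1}\times(-1,0)$ with the following property. For every rational $f\in\Omega$ and every $p\in X\setminus\{p^0\}$, some rational affine function exposes $p$ in $X$ and vanishes at $f$.*

**Proof:** Let $n=m-1\ge2$ and $Q=\{0,1\}^n$. Choose a unimodular matrix $U$ that maps the all-ones vector to $e_1$, and set $B=UQ$. For $b=Uv$ with $v\in Q\setminus\{0\}$, define a linear function $a_b$ on $\mathbb R^n$ by
$$a_b(Ux)=n\sum_{i:\,v_i=1}x_i-\sum_{i:\,v_i=0}x_i .$$
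Then $b$ is the unique maximizer of $a_b$ on $B$, and $a_b(e_1)>0$. We may therefore fix an integer $\Lambda$ such that $c=\Lambda e_1+\frac12e_2$ satisfies
$$a_b(c)>\max_{v\in Q}a_b(v)\qquad\forall b\in B\setminus\{0\}.\tag{1}$$

Claim: For every sufficiently large $\rho$, the set $Y=Q\cup(c+B/\rho)$ has $2^m$ points, and all of them except possibly $c$ are vertices of $\mathrm{conv}(Y)$.

Each $v\in Q$ is a vertex of the face $x_2=0$ or the face $x_2=1$ of $\mathrm{conv}(Q\cup\{c\})$. A function exposing $v$ in $Q\cup\{c\}$ is negative near $c$, so it is negative on $c+B/\rho$ for large $\rho$. For $b\ne0$ we have $a_b(b)>a_b(0)=0$. By (1), $c+b/\rho$ is then the unique maximizer of $a_b$ on $Y$. This proves the claim.

Fix an even integer $\rho\ge4$ as in the claim, and set
$$X=(Q\times\{0\})\cup((\rho c+B)\times\{1\}),\qquad p^0=(\rho c,1),\qquad f^0=\Big(0,-\tfrac1{\rho-1}\Big).$$
The set $X$ consists of two frames of $\mathbb Z^n$ in consecutive lattice hyperplanes, so it is a frame. Moreover,
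$$(\rho c+b,1)-f^0=\rho\big((c+b/\rho,0)-f^0\big).$$
Hence projection from $f^0$ maps $X$ bijectively to $Y\times\{0\}$ and sends $p^0$ to $(c,0)$.

For $p\ne p^0$, take a rational function exposing the image of $p$ in $Y\times\{0\}$. Extend it from the hyperplane $x_m=0$ to an affine function $h_p$ on $\mathbb R^m$ with $h_p(f^0)=0$. By the last identity, $h_p$ exposes $p$ in $X$.

Finally, let $\ell_p$ be a rational affine function with $\ell_p(p)=0$ and $\ell_p(f^0)=1$. The function
$$h_p-\frac{h_p(f)}{\ell_p(f)}\,\ell_p$$
vanishes at $p$ and at $f$, and it tends to $h_p$ as $f\to f^0$. A small ball around $f^0$ therefore serves as $\Omega$. $\square$

Let $E=\{-1,1\}^{m-1}\times\{-1,0\}$, so that $\Omega\subset\mathrm{conv}(E)$. Every point in the upper layer of $X$ is a vertex of $\mathrm{conv}(X\cup E)$, since it is a vertex of the face $x_m=1$.

**Proposition 3.1 (Cones of Every Positive Order)** *Let $m\ge3$, $1\le t\le2^m-2$ and $k=2^m-t$. There is a pair $(f,S)$ for which $f$ is a $k$-apex of $S$. Moreover, the $t$ functions $h_p$ with $p\in X\setminus S$ have integer coefficients, and $S$ is the set of integer solutions of the $t$ inequalities $h_p(x)\le-1$.*

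**Proof:** In each of two cases we choose a frame $X$, a subset $T\subset X$ of size $t$, and integer affine functions $h_p$ exposing the points $p\in T$. We then set
$$S=\{x\in\mathbb Z^m\mid h_p(x)\le-1\ \ \forall p\in T\}.$$
This gives $X\setminus S=T$ and condition (2.) of Definition 3.1. It remains to provide $f$ and the other functions $h_p$.

1. $t\le2^{m-1}$: Take $X$, $p^0$ and $\Omega$ from Lemma 3.2. Let $T$ consist of $t$ points of the upper layer, including $p^0$. For $p\in T$, let $h_p$ expose $p$ in $X\cup E$. Then $E\subset S$, so $\mathrm{conv}(S)$ is full-dimensional and contains $\Omega$. By Lemma 3.2, any rational $f\in\Omega$ is a $k$-apex.

2. $t>2^{m-1}$: Take $X=\{0,1\}^m$. Choose a set $X_0$ of $k$ points of $X$ with $x_m=0$, including the origin, and let $T=X\setminus X_0$. For $p\in T$ set
$$h_p(x)=m\sum_{i:\,p_i=1}(x_i-1)-\sum_{i:\,p_i=0}x_i.$$
Since $p\ne0$, each $h_p$ strictly decreases in the direction $-(1,\dots,1)$. For a large integer $N$, the set $S$ therefore contains $z=-N(1,\dots,1)$ and all the points $z+e_i$. In particular $\mathrm{conv}(S)$ is full-dimensional.

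   For $p\in X_0$ set
$$\bar h_p(x)=\sum_{i<m:\,p_i=1}(x_i-1)-\sum_{i<m:\,p_i=0}x_i.$$
On $X$, this function vanishes at $p$ and $p+e_m$ and is negative elsewhere. Let $c$ be the midpoint of two points of $X_0$, so that $\bar h_p(c)<0$ for all $p\in X_0$.

   For small rational $\varepsilon>0$, the point $f=(1-\varepsilon)c+\varepsilon z\in\mathrm{conv}(S)$ satisfies $-1<f_m<0$ and $\bar h_p(f)<0$ for all $p\in X_0$. Hence $\mu_p=\bar h_p(f)/f_m$ is positive. The function $h_p(x)=\bar h_p(x)-\mu_px_m$ exposes $p$ in $X$ and vanishes at $f$. $\square$

## 4 Cuts that Cannot Be Approximated with Fewer Facets

The goal of this section is the following lower bound.

**Theorem 4.1 (Inapproximability)** *Let $m\ge3$, $1\le t\le2^m-2$ and $k=2^m-t$. There are a pair $(f,S)$ with $S$ described by $t$ inequalities, an admissible maximal $S$-free polyhedron $K$ with $k$ facets and order $t$, and a finite set $W\subset\mathbb Q^m$, such that:*

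1. *Some $y^1\in\Pi_{k-1}(W)$ satisfies $f+Wy^1\in\mathrm{conv}(S)$ and $\langle\pi^K,y^1\rangle<0$.*
2. *For any polyhedra $P_1,\dots,P_{k-1}$ whose union contains $S$, the same point $y^1$ satisfies every linear inequality that is valid for all the sets $\{y\in\mathbb R^W_+\mid f+Wy\in P_i\}$.*
3. *Some $y^2\in\Gamma_{k-1}(W)$ satisfies $\langle\gamma^K,y^2\rangle=0$.*

*In particular, $\kappa_\pi(f,S)\ge k$ and $\kappa_\gamma(f,S)\ge k$.*

Given the cones of Section 3, part (3.) follows from a pigeonhole argument of the kind used for the lower bounds in [2]. That argument fails for part (1.), because a large coefficient can be cancelled by negative ones.

We instead perturb a point at which every nonlinear maximum of fewer than $k$ linear functions has slack. The columns are generators of the cones $C^j$ of [7, Definition 4.1]. Claim 1 below is the classical indecomposability of pyramids [11, Chapter 15], with a proof included.

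**Lemma 4.1** *Let $k\ge2$, and let $a^j,u^j\in\mathbb Q^m$, $1\le j\le k$, satisfy $(a^j)^Tu^j=0$ and $(a^i)^Tu^j<0$ for $i\ne j$. Set $\bar u=\frac1k\sum_ju^j$. Suppose that the $a^j$ are scaled so that*
$$(a^j)^T\bar u=-1\quad(j<k),\qquad(a^k)^T\bar u=-2.$$
*Let $\psi(r)=\max_j(a^j)^Tr$. Then there are a finite $V\subset\mathbb Q^m$ with $\mathrm{cone}(V)=\mathbb R^m$ and a point $y\in\mathbb R^V_+$ such that $Vy=\bar u$, $\langle\psi,y\rangle<0$, and*
$$\langle\varphi,y\rangle\ge\frac1k\sum_{j=1}^k\varphi(u^j)\tag{2}$$
*whenever $\varphi$ is a maximum of at most $k-1$ linear functions.*

**Proof:** Let $C^j=\{r\mid\psi(r)=(a^j)^Tr\}$. These cones cover $\mathbb R^m$, and $u^j\in\mathrm{int}(C^j)$. Throughout the proof, $\varphi$ denotes a maximum of at most $k-1$ linear functions.

Claim 1: If $\varphi$ is linear on every $C^j$, then $\varphi$ is linear.

Each $a^j$ is a vertex of $A=\mathrm{conv}\{a^1,\dots,a^k\}$, with normal cone $C^j$. By the scaling, $A$ is a pyramid with apex $a^k$. Write $\varphi(r)=(d^j)^Tr$ on $C^j$. If $a^i$ and $a^j$ are adjacent in $A$, then $C^i\cap C^j$ spans the hyperplane orthogonal to $a^i-a^j$. Hence $d^i-d^j$ is a multiple of $a^i-a^j$.

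The apex is adjacent to every other vertex, so $d^j-d^k=\lambda_j(a^j-a^k)$ for $j<k$. For an edge $a^ia^j$ of the base, there is then a scalar $\mu$ with
$$\lambda_i(a^i-a^k)-\lambda_j(a^j-a^k)=\mu\big((a^i-a^k)-(a^j-a^k)\big).$$
The vectors $a^i-a^k$ and $a^j-a^k$ are linearly independent, so $\lambda_i=\lambda_j$. The graph of the base is connected, so all the $\lambda_j$ have a common value $\lambda$.

As $C^j$ is full-dimensional, $d^j$ is the gradient of one of the linear functions defining $\varphi$. Two of the $d^j$ therefore coincide. This forces $\lambda=0$ and proves the claim.

Let $V^j$ be a finite set of rational generators of $C^j$, and let $V=\{\bar u\}\cup\bigcup_jV^j$. Since $u^j\in\mathrm{int}(C^j)$, we can write $u^j=\sum_{v\in V^j}z^j(v)v$ with all coefficients positive. Extend each $z^j$ by zero to $V$, and set $z=\frac1k\sum_jz^j$. Then $Vz=\bar u$ and $\langle\psi,z\rangle=0$. Define
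$$\Delta(\varphi)=\langle\varphi,z\rangle-\frac1k\sum_j\varphi(u^j),\qquad\Theta(\varphi)=\langle\varphi,z\rangle-\varphi(\bar u).$$

Claim 2: If $\varphi$ is not linear, then $\Delta(\varphi)>0$.

For each $j$, choose a linear piece $g$ of $\varphi$ with $g^Tu^j=\varphi(u^j)$. Then
$$\langle\varphi,z^j\rangle-\varphi(u^j)=\sum_{v\in V^j}z^j(v)\big(\varphi(v)-g^Tv\big)\ge0.$$
Equality forces $\varphi(v)=g^Tv$ on $V^j$, and hence on $C^j$ by sublinearity. If equality holds for every $j$, then $\varphi$ is linear by Claim 1.

Claim 3: There is $\varepsilon\in(0,1)$ with $\varepsilon\Theta(\varphi)\le\Delta(\varphi)$ for every $\varphi$.

Both $\Delta$ and $\Theta$ are linear in $\varphi$ and vanish on linear functions. It is therefore enough to treat $\varphi(r)=\max_{i<k}(g^i)^Tr$ with $g^1=0$ and $\max_i\|g^i\|=1$. These tuples form a compact set, on which $\Delta$ and $\Theta$ are continuous. Each such $\varphi$ is non-negative and not identically zero, so it is not linear. By Claim 2, $\Delta$ is bounded away from zero on this set. As $\Theta$ is bounded there, the claim follows.

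Let $y$ be obtained from $(1-\varepsilon)z$ by adding $\varepsilon$ to the coordinate indexed by $\bar u$. Then $Vy=\bar u$ and $\langle\psi,y\rangle=-\varepsilon$. Finally, $\langle\varphi,y\rangle=\langle\varphi,z\rangle-\varepsilon\Theta(\varphi)$, so Claim 3 gives (2). $\square$

**Proposition 4.1 (Apex $\Rightarrow$ Lower Bound)** *Let $f$ be a $k$-apex of $S$ with frame $X$. Then there are an admissible maximal $S$-free polyhedron $K$ with $k$ facets and $X\setminus S\subset\mathrm{int}(K)$, and a finite $W\subset\mathbb Q^m$, for which (1.)–(3.) of Theorem 4.1 hold. Consequently both thresholds of $(f,S)$ are at least $k$.*

**Proof:** Write $X\cap S=\{p^1,\dots,p^k\}$, $u^j=p^j-f$ and $h_{p^j}(x)=(a^j)^T(x-f)$. After positive rescaling of the $a^j$, Lemma 4.1 applies. Let
$$M=\{(u^i+u^j)/2\mid i\ne j\},\qquad W=V\cup M.$$
Note that $\psi<0$ on $M$. Let $y^1$ be the point of Lemma 4.1, extended by zero, and let $y^2$ be the indicator vector of $M$.

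Choose $b^j\in\mathbb Q^m$ with $(b^j)^Tu^j=1$. For rational $\delta>0$, set
$$K=\{x\mid(a^j/\delta+b^j)^T(x-f)\le1,\ 1\le j\le k\}.$$
For small $\delta$, the function $(a^j/\delta+b^j)^T(x-f)-1$ exposes $p^j$ in $X$. Apply Lemma 3.1 to these functions together with the $h_p$ for $p\in X\setminus S$. This gives $K\cap S=\{p^1,\dots,p^k\}$.

The point $p^j$ is tight for the $j$th inequality only. Thus $K$ is $S$-free and has $k$ facets, each with a point of $S$ in its relative interior, so it is maximal. Its interior contains $f$ and $X\setminus S$.

As $\delta\to0$, the function $\delta\pi^K$ converges pointwise to $\psi$. Fix $\delta$ so small that $\langle\pi^K,y^1\rangle<0$ and $\pi^K<0$ on $M$. We now verify the three statements.

1. We have $f+Wy^1=\frac1k\sum_jp^j\in\mathrm{conv}(S)$. If $L$ is admissible with at most $k-1$ facets, then $\pi^L(u^j)\ge1$ for all $j$. By (2), $\langle\pi^L,y^1\rangle\ge1$.

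2. Let $\langle\sigma,y\rangle\ge\beta$ be valid for all the sets in question, and discard any empty $P_i$. The remaining sets are nonempty because $\mathrm{cone}(W)=\mathbb R^m$. Write $P_i=\{x\mid A_i(x-f)\ge c_i\}$. By linear programming duality, there is $\mu_i\ge0$ with $\mu_i^Tc_i\ge\beta$ and $\mu_i^TA_iw\le\sigma(w)$ for all $w\in W$.

   Set $\varphi(r)=\max_i\mu_i^TA_ir$. Then $\varphi\le\sigma$ on $W$. Also $\varphi(u^j)\ge\beta$ for all $j$, since $p^j$ lies in some $P_i$. By (2), $\langle\sigma,y^1\rangle\ge\beta$.

3. We have $\langle\gamma^K,y^2\rangle=0$. Let $L$ be admissible with at most $k-1$ facets. For each $j$, some facet inequality $g^T(x-f)\le1$ of $L$ has $g^Tu^j\ge1$. Two indices share the same $g$, so $\gamma^L(w)\ge1$ for some $w\in M$. Since $\gamma^L\ge0$, we obtain $\langle\gamma^L,y^2\rangle\ge1$.

No positive multiple of $y^1$ or $y^2$ satisfies the corresponding cut of $K$. This gives the bound on the thresholds. $\square$

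**Proof of Theorem 4.1:** Combine Propositions 3.1 and 4.1. Only the order remains to be checked. Each $p\in X\setminus S$ lies in $\mathrm{int}(K)$, violates $h_p(x)\le-1$, and satisfies the other $t-1$ inequalities describing $S$. The whole system is therefore critical, and $K$ has order $t$. $\square$

## 5 Facet Thresholds for Non-negative and Binary Variables

In Theorem 4.1 the set $S$ was built along with the cut. We now prescribe $S$ in advance.

**Theorem 5.1 (Exact Threshold)** *Let $m\ge3$.*

1. *For every pair $(f,S)$, both $\kappa_\pi(f,S)$ and $\kappa_\gamma(f,S)$ are at most $2^m-1$. The factor can be taken to be $\alpha_m$.*
2. *Let $S=\mathbb Z_+\times\mathbb Z^{m-1}$. There is $D(m)>0$ such that, for each rational $f_1\ge D(m)$, both thresholds equal $2^m-1$ for all $(f_2,\dots,f_m)\in\mathbb Q^{m-1}$ outside finitely many classes modulo $\mathbb Z^{m-1}$.*
3. *If $S\ne\mathbb Z^m$ and $\mathrm{conv}(S)$ has a full-dimensional recession cone, then both thresholds equal $2^m-1$ for some $f$. This applies to $S=\mathbb Z^m_+$.*

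Section 5.1 proves the upper bound. By Proposition 4.1, the other two parts then reduce to finding a $(2^m-1)$-apex, which is done in Section 5.2. Section 5.3 compares the two kinds of cut with each other.

### 5.1 The upper bound

**Proposition 5.1 ((1.) of Theorem 5.1)** *For $m\ge3$ and all $f$, $S$ and $W$,*
$$\alpha_m\Pi_{2^m-1}(W)\subseteq\Pi_\infty(W)\qquad\text{and}\qquad\alpha_m\Gamma_{2^m-1}(W)\subseteq\Gamma_\infty(W).$$

**Proof:** It suffices to recover the cuts of the polyhedra $L$ in Theorem 2.1. There is nothing to prove if $L$ has at most $2^m-1$ facets.

Otherwise, form $X$ by choosing a point of $S$ in the relative interior of each facet of $L$. Any further integer point of $\mathrm{conv}(X)$ would lie in $S\cap\mathrm{int}(L)$. The points of $X$ are therefore distinct modulo $2$, and $X$ is a frame. By Lemma 3.1, $L$ is $\mathbb Z^m$-free, as also follows from [7, Corollary 3.2].

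The recession cone of a $\mathbb Z^m$-free polyhedron has empty interior, so its disjunctive and intersection cuts coincide. Such a polyhedron is also $S$-free. Since $2^{m-1}+1\le2^m-1$, Theorem 2.2 recovers the cut of $L$ within the factor $\alpha_m$ in both cases. $\square$

### 5.2 Half-spaces and orthants

An *automorphism* of $\mathbb Z^n$ is a map $x\mapsto Ux+v$ with $U$ unimodular and $v$ integer. Applying an automorphism to both $f$ and $S$ preserves the property of being a $k$-apex.

**Proposition 5.2 ((2.) of Theorem 5.1)** *Let $m\ge3$ and $S=\mathbb Z_+\times\mathbb Z^{m-1}$. There is $D(m)>0$ with the following property. For each rational $f_1\ge D(m)$, the point $(f_1,f')$ is a $(2^m-1)$-apex of $S$ whenever the least common denominator of $f'\in\mathbb Q^{m-1}$ is sufficiently large.*

**Proof:** Take $X$, $p^0$, $\Omega$ and $E$ from Section 3. Choose a primitive $a\in\mathbb Z^m$ with $a^T(p^0-x)>0$ for all $x\in(X\cup E)\setminus\{p^0\}$. This inequality then also holds on $\Omega$. Choose $a'$ so that $a$ and $a'$ are two members of a lattice basis. For a positive integer $N$, set
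$$\ell_N(x)=(Na+a')^T(p^0-x)-1.$$
The linear part of $\ell_N$ is primitive, and $\ell_N(p^0)=-1$. For large $N$ we have $\ell_N\ge0$ on $X\setminus\{p^0\}$.

Pick two points of $\Omega$ at which $a^T(p^0-x)$ takes values $0<s<s'$. Then $\ell_N(\Omega)$ contains an interval with endpoints $Ns+O(1)$ and $Ns'+O(1)$. Consecutive intervals overlap for large $N$, so they cover a half-line $[D(m),\infty)$ with $D(m)>0$.

Fix a rational $f_1\ge D(m)$ and a corresponding $N$. Let $\Phi$ be an automorphism of $\mathbb Z^m$ whose first coordinate is $\ell_N$. The only point of the frame $\Phi(X)$ outside $S$ is $\Phi(p^0)$. It is exposed by $-x_1-1$, which is negative on $S$. By Lemma 3.2, $(f_1,f')$ is a $(2^m-1)$-apex for every rational $f'$ in the nonempty open set
$$\Omega'=\{f'\in\mathbb R^{m-1}\mid(f_1,f')\in\Phi(\Omega)\}.$$

Automorphisms of the last $m-1$ coordinates preserve $S$. Under them, every $f'$ with least common denominator $q$ is equivalent to $e_1/q$. Indeed, a unimodular map sends $f'$ to $(d,0,\dots,0)/q$ with $\gcd(d,q)=1$. Adding $e_2$ gives $(d,q,0,\dots,0)/q$, whose numerator is primitive.

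Primitive vectors have asymptotic density $1/\zeta(m-1)>0$ in the dilates of any box. Hence $q\Omega'$ contains a primitive vector for all large $q$. For these $q$, every $f'$ with least common denominator $q$ is equivalent to a point of $\Omega'$. $\square$

Only finitely many classes modulo $\mathbb Z^{m-1}$ have denominator below a given bound, so part (2.) follows.

**Proposition 5.3 ((3.) of Theorem 5.1)** *Let $m\ge3$. If $S\ne\mathbb Z^m$ and $\mathrm{conv}(S)$ has a full-dimensional recession cone, then $S$ has a $(2^m-1)$-apex.*

**Proof:** Describe $S$ by inequalities with distinct primitive normals and integer right-hand sides. The recession cone of this system is full-dimensional and is not $\mathbb R^m$, so one of the inequalities defines a facet of it. After an automorphism, this inequality is $x_1\ge0$.

Let $d$ be an integer vector in the relative interior of that facet. Then $d_1=0$, and the slack of every other inequality strictly increases along $d$. Thus any finite subset of $H=\mathbb Z_+\times\mathbb Z^{m-1}$ lies in $S$ after translation by a large integer multiple of $d$.

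By Proposition 5.2, $H$ has a $(2^m-1)$-apex $f$ with some frame $X$. Translate so that $S$ contains both $X\cap H$ and a finite subset of $H$ whose convex hull contains $f$. Since $S\subseteq H$ and the translation preserves $H$, the translate of $f$ is a $(2^m-1)$-apex of $S$. $\square$

The proof uses only finitely many points of $S$. Part (3.) therefore also holds for the boxes $\{0,\dots,N\}^m$ when $N$ is large enough in terms of $m$.

### 5.3 One binary variable

**Proposition 5.4 (Effect of Negative Coefficients)** *Let $m\ge3$.*

1. *If $S\subseteq\{0,1\}\times\mathbb Z^{m-1}$ and $0<f_1<1$, then $2\,\Pi_{2^{m-1}+1}(W)\subseteq\Gamma_\infty(W)$ for every $W$.*
2. *Some pair $(f,S)$ of this form has $\kappa_\gamma(f,S)\ge2^m-2$.*

**Proof:**

1. Let $K$ be admissible with facet inequalities $(g^j)^T(x-f)\le1$. For $i\in\{0,1\}$, apply Theorem 2.3 in the hyperplane $x_1=i$ to $\mathrm{conv}(S)$ and the half-spaces $(g^j)^T(x-f)<1$. This gives a set $J_i$ of at most $2^{m-1}$ indices such that
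$$\gamma_i(r)=\max\big(\{0\}\cup\{(g^j)^Tr\mid j\in J_i\}\big)$$
satisfies $\gamma_i(s-f)\ge1$ for all $s\in S$ with $s_1=i$. Set
$$\varphi_0(r)=\frac{\gamma_0(r)+r_1}{1-f_1},\qquad\varphi_1(r)=\frac{\gamma_1(r)-r_1}{f_1}.$$
Checking the cases $s_1=0$ and $s_1=1$ shows that $\varphi_i(s-f)\ge1$ for every $s\in S$.

   Hence $L_i=\{x\mid\varphi_i(x-f)\le1\}$ is admissible, has at most $2^{m-1}+1$ facets, and satisfies $\pi^{L_i}\le\varphi_i$. The result follows from
$$(1-f_1)\varphi_0+f_1\varphi_1=\gamma_0+\gamma_1\le2\gamma^K.$$

2. Take $X=\{0,1\}^m$, $f=(\frac12,-\frac12,\dots,-\frac12)$ and
$$S=\{x\in\mathbb Z^m\mid0\le x_1\le1,\ x_2+\dots+x_m\le m-2\}.$$
For $p\in X$, let $d_i(x)=x_i$ if $p_i=0$, and $d_i(x)=1-x_i$ otherwise.

   If $p\in S$, then $d_1(f)>0$, and $d_i(f)<0$ for some $i\ge2$. There are therefore positive rational weights $\lambda_i$ for which $h_p=-\sum_i\lambda_id_i$ vanishes at $f$. For the two points $p\in X\setminus S$, take $h_p=-\sum_id_i$, which is negative on $S$. Thus $f$ is a $(2^m-2)$-apex, and Proposition 4.1 applies. $\square$

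## 6 Concluding Remarks

The one-for-all theorem [2, Theorem 5] says, roughly, that a closed family of intersection cuts approximates a polyhedral cut only if a single member of the family does. Proposition 5.4 shows that this fails for disjunctive cuts. In its example, let $K$ be the polyhedron of Proposition 4.1. Two disjunctive cuts with at most $2^{m-1}+1$ facets imply the intersection cut of $K$ within a factor of $2$. Yet no admissible $L$ with at most $2^m-3$ facets satisfies $\pi^L\le\alpha\gamma^K$ for any $\alpha$, because $\pi^L\ge1$ at some point of $M$.

The thresholds in Theorem 5.1 compare cuts of the same kind. For general $S$, we have not determined how many facets disjunctive cuts need in order to approximate all intersection cuts. Theorem 5.1 shows that $2^m-1$ are enough, and Proposition 5.4 improves this when one variable is binary and fractional.

Our lower bounds concern a single round of cuts. The point $y^1$ satisfies the side constraints $f+Wy\in\mathrm{conv}(S)$, whereas we make no such claim for $y^2$. Finally, the construction at order one needs $m\ge3$, since a cone in the plane has at most two facets.

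## References

[1] G. Averkov, *On maximal S-free sets and the Helly number for the family of S-convex sets*, SIAM Journal on Discrete Mathematics **27** (2013). arXiv:1109.6179.

[2] G. Averkov, A. Basu, and J. Paat, *Approximation of corner polyhedra with families of intersection cuts*, SIAM Journal on Optimization **28** (2018). Statement numbers refer to arXiv:1705.02015.

[3] E. Balas, *Intersection cuts – a new type of cutting planes for integer programming*, Operations Research **19** (1971), 19–39.

[4] A. Basu, P. Bonami, G. Cornuéjols, and F. Margot, *On the relative strength of split, triangle and quadrilateral cuts*, Mathematical Programming **126** (2011).

[5] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli, *Minimal inequalities for an infinite relaxation of integer programs*, SIAM Journal on Discrete Mathematics **24** (2010). See Theorem 2, Lemma 11 and the proof of Theorem 6 in arXiv:1701.06540.

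[6] D. E. Bell, *A theorem concerning the integer lattice*, Studies in Applied Mathematics **56** (1977), 187–188.

[7] S. S. Dey and L. A. Wolsey, *Constrained infinite group relaxations of MIPs*, CORE Discussion Paper 2009/33, 2009.

[8] J.-P. Doignon, *Convexity in cristallographical lattices*, Journal of Geometry **3** (1973), 71–85.

[9] R. Fukasawa and O. Günlük, *Strengthening lattice-free cuts using non-negativity*, Discrete Optimization **8** (2011).

[10] R. E. Gomory and E. L. Johnson, *Some continuous functions related to corner polyhedra, part I*, Mathematical Programming **3** (1972), 23–85.

[11] B. Grünbaum, *Convex Polytopes*, second edition, Springer, 2003.

[12] E. L. Johnson, *Characterization of facets for multiple right-hand side choice linear programs*, Mathematical Programming Study **14** (1981), 112–142.

[13] D. A. Morán R. and S. S. Dey, *On maximal S-free convex sets*, SIAM Journal on Discrete Mathematics **25** (2011).

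[14] H. E. Scarf, *An observation on the structure of production sets with indivisibilities*, Proceedings of the National Academy of Sciences USA **74** (1977), 3637–3641.
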